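\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\VBA}{\textnormal{V-BFS}_{approx}}
\newcommand{\VBE}{\textnormal{V-BFS}_{exact}}

\title{Balanced Bidirectional Search and the Betweenness of Hubs in Scale-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Betweenness centrality is commonly estimated by sampling shortest paths between random pairs of vertices with a bidirectional Breadth-First Search. On scale-free networks, the vertex-balanced searches of Cerf et al.\ find a shortest or almost shortest path particularly fast. We ask whether the path they find resembles a uniformly random shortest path.

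For Chung-Lu graphs with asymptotically Pareto weights of exponent $\tau\in(2,3)$, we show that it does not. We determine, up to constant factors, the expected total betweenness of every dyadic group of vertices of weight at least $n^{1/2+\eps}$. In particular, the largest hub has expected betweenness $\Theta((\log\log n/\log n)^2)$, so a random shortest path avoids it with high probability. Yet both vertex-balanced searches return a shortest path through this hub with probability bounded away from zero. We also show that a bias is unavoidable at the cost $n^{(\tau-2)/(\tau-1)+o(1)}$ of the approximate search. Every algorithm that expands whole neighborhoods within this cost must route its path through a set of $n^{o(1)}$ hubs, which a random shortest path avoids with high probability.
\end{abstract}

\section{Introduction}

Betweenness centrality was introduced by Freeman in 1977 to measure how much of the communication in a network passes through a vertex~\cite{freeman}. Draw two vertices $s_0,s_1$ independently and uniformly at random. If they are connected, draw one of the shortest paths between them uniformly at random, and call it the \emph{random geodesic}. The \emph{betweenness} $b(v)$ is the probability, given the graph, that $v$ is an inner vertex of this path. On large networks it is estimated by sampling geodesics and counting visits~\cite{riondato}. Borassi and Natale generate each sample with a layer-balanced bidirectional Breadth-First Search (BFS). On random graphs with power-law exponent $\tau\in(2,3)$, this takes time at most $n^{(4-\tau)/2+o(1)}$~\cite{kadabra}.

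With this application among their motivations, Cerf, Dayan, De Ambroggio, Kaufmann, Lengler and Schaller~\cite{cerf} rebalance the two searches after every vertex. For a random pair in a Chung-Lu graph, with high probability their algorithm $\VBA$ finds a path with at most one extra edge in time $n^{(\tau-2)/(\tau-1)+o(1)}$, and $\VBE$ finds a shortest path in time $n^{1/2+o(1)}$. Their analysis rests on the fact that both search trees soon discover the vertex of largest weight. Each algorithm returns a single path, and no claim is made about its distribution. This suggests a question. \emph{Do the searches meet at the largest hubs because that is where shortest paths run, or is the path they find an unusual one?}

There are reasons to expect the first answer. A single hub serves as a common landmark in distance sketches with additive error one~\cite{zhang}, and several sublinear algorithms obtain short paths by routing through the high-degree core on purpose~\cite{basu,mao}. To decide the question, however, one has to know which \emph{share} of the shortest paths uses the hubs.

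Earlier work does not determine this share. Goh, Kahng and Kim~\cite{goh} and Barth\'elemy~\cite{barthelemy} fitted power laws to simulated betweenness values. Bollob\'as and Riordan~\cite{bollobas} obtained rigorous results for scale-free trees, where paths are unique. Distances for $\tau\in(2,3)$ are well understood~\cite{norros,hhz}. Closest to our work, van der Hofstad and Komj\'athy~\cite{hk} describe the structure of shortest paths in the configuration model and determine their number on a logarithmic scale. Our question is not visible at the level of exponents, since a betweenness of $n^{-o(1)}$ may be constant or may tend to zero.

We work with Chung-Lu graphs whose weights $w_1\ge\dots\ge w_n$ are \emph{regular}, meaning that $w_r$ is close to $(n/r)^{1/(\tau-1)}$ (Definition~\ref{def:model}). This covers the deterministic Pareto sequence and, with probability arbitrarily close to one, i.i.d.\ Pareto weights. Vertex $1$ is the largest hub. The weights are fixed, and probabilities refer to the edges, the pair $s_0,s_1$, and the choice of the path. Our main result gives the betweenness of the hubs up to constant factors.

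\begin{theorem}\label{thm:betweenness}
Let $\mathcal G$ be a Chung-Lu graph with regular weights and $\tau\in(2,3)$, and let $\eps>0$. Uniformly over all $r$ with $w_r\ge n^{1/2+\eps}$,
\[
\sum_{v=r}^{2r-1}\E[b(v)]=\Theta\Big(\frac{\varrho}{\log^2 n}\,\log\frac{e\log n}{\varrho}\Big),\qquad\text{where }\varrho=\log(r\log n).
\]
In particular, $\E[b(1)]=\Theta\big((\log\log n/\log n)^2\big)$.
\end{theorem}

Thus the betweenness of the largest hub tends to zero in probability, and the order of its expectation is the same for all $\tau$. A group whose rank is a power of $n$ carries $\Theta(1/\log n)$ of the traffic, so the largest hubs receive much less than extrapolation from the other groups would predict. The searches behave very differently.

\begin{theorem}\label{thm:search}
Let $\mathcal G$ be a Chung-Lu graph with regular weights and $\tau\in(2,3)$, and let $s_0,s_1$ be chosen uniformly at random. With probability $\Omega(1)$, both $\VBA(\mathcal G,s_0,s_1)$ and $\VBE(\mathcal G,s_0,s_1)$ return a shortest path that has vertex $1$ as an inner vertex.
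\end{theorem}

So a random pair has \emph{some} shortest path through the largest hub with constant probability, and the searches find it, although such paths are typically a vanishing minority. If the returned paths were used as samples, the expected estimate for $b(1)$ would exceed $\E[b(1)]$ by a factor of order $(\log n/\log\log n)^2$.

At the speed of $\VBA$, no other balancing rule or expansion order removes the preference for hubs. An \emph{expansion algorithm} knows all weights, expands arbitrary vertices adaptively, and pays for each its degree (Definition~\ref{def:expansion}).

\begin{theorem}\label{thm:any}
Let $\mathcal G$ be a Chung-Lu graph with regular weights and $\tau\in(2,3)$, and let $s_0,s_1$ be chosen uniformly at random. Let $q\ge\log n$ and $1\le R\le n$. The probability that an expansion algorithm returns, at cost at most $q$, an $s_0$--$s_1$ path that avoids the vertices $1,\dots,R$ is
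\[
O\Big(q^2\,n^{-2\frac{\tau-2}{\tau-1}}\,R^{-\frac{3-\tau}{\tau-1}}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:singular}
In the same setting, let $q=n^{(\tau-2)/(\tau-1)+o(1)}$. There is $R=n^{o(1)}$ such that the random geodesic meets $\{1,\dots,R\}$ with probability $o(1)$, while every expansion algorithm has probability $o(1)$ of returning, at cost at most $q$, a path that avoids this set.
\end{corollary}

For i.i.d.\ Pareto weights, $\VBA$ has such a cost with high probability~\cite[Theorem~1.1]{cerf}. Conditioned on $s_0$ and $s_1$ being connected, its output is therefore at total variation distance $1-o(1)$ from the random geodesic.

\paragraph*{Proof idea}
A BFS layer of total weight $X$ is followed by one of weight about $X^{1/(\tau-2)}$. We show that this doubly exponential sequence visits a prescribed dyadic range of polynomial size with probability of order $1/\log n$. Most geodesics cross between the two BFS balls by an edge whose end weights have product about $n$. There is an interval of feasible ways to split this product, and every dyadic scale in the interval contributes about equally many paths. If the interval consists of $j$ scales, then each receives a share of order $1/j$.

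The largest hub has a noticeable share only if some layer has weight within a polylogarithmic factor of $n^{(\tau-2)/(\tau-1)}$. This has probability of order $\log\log n/\log n$. The other side then spreads $j$ roughly evenly up to order $\log n$, and averaging $1/j$ gives a second factor $\log\log n/\log n$. A search, in contrast, does not count paths. It stops at the first vertex discovered from both sides, and each vertex is a candidate roughly in proportion to its \emph{squared} weight. The sum of the squared weights is dominated by its first few terms.

We use the branching process coupling of Norros and Reittu~\cite{norros}. The doubly exponential growth goes back to Davies~\cite{davies} and underlies~\cite{hhz,hk}; we need a local version of it. Theorem~\ref{thm:search} refines the meeting argument of~\cite{cerf}, and Theorem~\ref{thm:any} is a birthday bound in the spirit of the query lower bounds in~\cite{alon,basu}.

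\paragraph*{Applicability of the results}
Our model is narrower than that of~\cite{cerf}, where the weight density and the edge probabilities are prescribed only up to constant factors. Our local estimate needs more, because such factors would accumulate over $\Theta(\log\log n)$ layers. We make no claim about geometric models. Theorem~\ref{thm:betweenness} concerns expectations, and we do not prove concentration.

\paragraph*{Organization of the paper}
Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:algorithms} describes the algorithms, and Section~\ref{sec:model} the graph model. Section~\ref{sec:proofs} first analyzes the growth of the layers and then proves the three theorems in order.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Logarithms are natural and $n$ is sufficiently large. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\tau$, $\eps$ and the regularity constant $K$ of Definition~\ref{def:model}, as may all implicit constants. We write $f\asymp g$ for $f=\Theta(g)$. Throughout,
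\[
\gamma=\tau-2,\qquad a=\frac1{1+\gamma},\qquad M=n^{a},\qquad T=\frac nM=M^\gamma,\qquad \Lambda=(\log n)^{20/\gamma},\qquad T_0=\frac T\Lambda .
\]
Thus $M$ is the order of the largest weight, and $T=n^{(\tau-2)/(\tau-1)}<\sqrt n<M$. We also put $\beta=(1/2+a)/2$. A quantity is \emph{negligible} if it is $O(\log^{-5}n)$, and an event is negligible if its probability is. We write $w(B)$ for the total weight of a vertex set $B$, and $L_s^k$ for the set of vertices at distance $k$ from $s$.

\subsection{Concentration inequalities}
We use the Chernoff bounds (see~\cite[Theorem~1.1]{dubhashi}) and the Paley-Zygmund inequality in the following form.

\begin{lemma}\label{lem:conc}
Let $Y$ be a sum of independent indicator variables with mean $m>0$. Then $\pr(Y<m/2)\le e^{-m/8}$, and $\pr(Y>t)\le2^{-t}$ for $t\ge6m$. Moreover, $\pr(Y>m/2)\ge m/(4+4m)$.
\end{lemma}

\section{Algorithms}\label{sec:algorithms}

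We recall the vertex-balanced algorithms of~\cite{cerf}. Each side $i\in\{0,1\}$ runs a BFS from $s_i$ and keeps the set $S_{s_i}$ of vertices it has discovered. To \emph{expand} a vertex means to read all its neighbors and to append the undiscovered ones to the queue in uniformly random order. In each iteration, the side with the smaller set $S_{s_i}$ expands one vertex, with ties broken arbitrarily. If a queue runs empty, the algorithms report that there is no path.

As soon as $S_{s_0}\cap S_{s_1}\ne\emptyset$, the algorithm $\VBA$ picks any $u$ in the intersection and returns the two tree paths to $u$. At the same moment, $\VBE$ looks for an edge between the two layers that are currently being expanded, by emptying the one with fewer remaining vertices. If there is such an edge, it returns a path through it. Otherwise it returns the path through $u$.

Theorem~\ref{thm:any} applies to the following class, which contains both algorithms.

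\begin{definition}\label{def:expansion}
An \emph{expansion algorithm} is given $s_0$, $s_1$ and all weights, and may be randomized. It repeatedly chooses a vertex $u$ that it has not yet expanded, learns the set of its neighbors, and pays $\max\{1,\deg(u)\}$. It has no other access to the graph. Every edge of a path that it returns must have an expanded endpoint.
\end{definition}

\section{Graph Model}\label{sec:model}

\begin{definition}\label{def:model}
Fix $\tau\in(2,3)$ and $K>0$. Weights $w_1\ge\dots\ge w_n>0$ are \emph{regular} if
\[
\big|\log w_r-a\log(n/r)\big|\le K r^{-1/3}\qquad\text{for all }r .
\]
A \emph{Chung-Lu graph} with these weights is a simple graph on $[n]$ whose edges are present independently, with probabilities $p_{uv}$ that satisfy
\[
\frac{w_uw_v}{n+w_uw_v}\le p_{uv}\le\min\Big\{1,\frac{w_uw_v}{n}\Big\}.
\]
\end{definition}

This includes the classical choice $\min\{1,w_uw_v/n\}$ and the Norros-Reittu choice $1-e^{-w_uw_v/n}$. If the weights are i.i.d.\ with $\pr(W>y)=y^{1-\tau}$ for $y\ge1$, their order statistics are distributed as $(G_{n+1}/G_r)^a$, where the $G_r$ are the partial sums of i.i.d.\ standard exponential variables. Almost surely $\sup_r r^{1/3}|\log(G_r/r)|<\infty$. Hence these weights are regular with a probability that tends to one as $K\to\infty$, uniformly in $n$.

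\subsection{Basic properties}

The next lemma collects the sums of weights that we need. Let $\cV_y=\{x:y\le w_x<2y\}$.

\begin{lemma}\label{lem:weights}
We have $\sum_xw_x\asymp n$. For all $y>0$ and $1\le R\le n$,
\begin{gather}
\frac1n\sum_{w_x\ge y}w_x\le Cy^{-\gamma},\qquad \frac1n\sum_{w_x\le y}w_x^2\le Cy^{1-\gamma},\qquad \frac1n\sum_xw_x\min\Big\{1,\frac{w_x}y\Big\}\le Cy^{-\gamma},\label{eq:tails}\\
\frac1{n^2}\sum_{x\ge R}w_x^2\le C\,T^{-2}R^{-(1-\gamma)/(1+\gamma)}.\label{eq:squares}
\end{gather}
If $1\le y=o(M)$, then $\cV_y$ is an interval of $\Theta(ny^{-1-\gamma})$ integers. Finally, a vertex $x\notin B$ has a neighbor in a fixed set $B$ with probability $\Theta(\min\{1,w(B)w_x/n\})$.
\end{lemma}

\begin{proof}
The sums follow from $w_r\asymp Mr^{-a}$ and $1/2<a<1$. If $y=o(M)$, the vertices of weight $\Theta(y)$ have rank tending to infinity, so they satisfy $w_r=(1+o(1))Mr^{-a}$. This gives the size of $\cV_y$. The last claim follows from $p_{ux}\asymp\min\{1,w_uw_x/n\}$ and independence.
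\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Growth of the layers}

We compare the layers with a branching process whose individuals carry labels in $[n]$. The root has a uniformly random label. An individual with label $u$ has, independently for each $x$, a Poisson number of children with label $x$, of mean $w_uw_x/n$. Let $Z_k$ be the total weight of generation $k$. Then $(Z_k)$ is a Markov chain with
\begin{equation}\label{eq:laplace}
\E[e^{-\theta Z_{k+1}}\mid Z_k]=e^{-Z_k\Phi(\theta)},\qquad \Phi(\theta)=\frac1n\sum_xw_x(1-e^{-\theta w_x}).
\end{equation}
We first estimate $\Phi$ and its logarithmic derivative $\lambda(\theta)=\theta\Phi'(\theta)/\Phi(\theta)$.

\begin{lemma}\label{lem:phi}
For $1/M\le\theta\le1$ we have $\Phi(\theta)\asymp\theta^\gamma$ and $\lambda(\theta)=\gamma+O(\theta^{1-\gamma}+(\theta M)^{-c})$.
\end{lemma}

\begin{proof}
Let $R=(\theta M)^{1+\gamma}\in[1,n]$. The bound $\Phi(\theta)\le C\theta^\gamma$ follows from \eqref{eq:tails}. The vertices $x\le R$ have weight at least $c/\theta$, which gives $\Phi(\theta)\ge cR/(n\theta)=c\theta^\gamma$.

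Put $\phi_0(t)=t(1-e^{-t})$ and $\phi_1(t)=t^2e^{-t}$. Then $\theta^{-\gamma}\Phi(\theta)$ and $\theta^{1-\gamma}\Phi'(\theta)$ equal $R^{-1}\sum_r\phi_i(\theta w_r)$ for $i=0$ and $i=1$, respectively. Both functions satisfy $|\phi_i(t)|+|t\phi_i'(t)|\le C\min\{t,t^2\}$. For $v\in[r/R,(r+1)/R)$, regularity gives $\theta w_r=v^{-a}e^{O(r^{-1/3})}$. Hence, for a fixed $c<\min\{1/3,1-a\}$,
\[
|\phi_i(\theta w_r)-\phi_i(v^{-a})|\le C(Rv)^{-c}\min\{v^{-a},v^{-2a}\}.
\]
The right-hand side has integral $O(R^{-c})$. The ranges $v<1/R$ and $v>n/R$ contribute $O(R^{a-1})$ and $O(\theta^{1-\gamma})$ to $\int\phi_i(v^{-a})\,dv$. Substituting $t=v^{-a}$, we obtain
\[
\frac1R\sum_r\phi_i(\theta w_r)=(1+\gamma)\int_0^\infty\phi_i(t)\,t^{-2-\gamma}\,dt+O(R^{-c}+\theta^{1-\gamma}).
\]
Integration by parts shows that the integral for $i=1$ is $\gamma$ times the integral for $i=0$.
\end{proof}

The following local estimate is the source of the factors $1/\log n$ in Theorem~\ref{thm:betweenness}. Let $\kappa$ be the first $k$ with $Z_k>T_0$, and $\kappa=\infty$ if there is none.

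\begin{lemma}\label{lem:green}
\begin{enumerate}[label=(\roman*)]
\item We have $\sum_k\pr(0<Z_k\le1)\le C$, and $\sum_k\pr(y\le Z_k\le2y)\le C/\log(2y)$ for $1\le y\le n^\beta$.
\item There is a constant $C_1$ such that, for all $T^\gamma\le y\le T$,
\[
\pr\big(Z_k\in[y/C_1,C_1y]\text{ for some }k\le\kappa\big)\ge c/\log n .
\]
\end{enumerate}
\end{lemma}

We call the intervals in (ii) \emph{windows}.

\begin{proof}
Let $\psi(t)=te^{-t}$. Given $\theta>0$, put $\theta_0=\theta$, $\theta_{k+1}=\Phi(\theta_k)$ and $\pi_k=\prod_{j<k}\lambda(\theta_j)$. By \eqref{eq:laplace}, $\E[e^{-\theta Z_k}\mid Z_0]=e^{-\theta_kZ_0}$. Differentiating with respect to $\log\theta$ gives
\begin{equation}\label{eq:identity}
\E[\psi(\theta Z_k)\mid Z_0]=\pi_k\,\psi(\theta_kZ_0).
\end{equation}
We claim that, for a small constant $\theta^*$,
\begin{equation}\label{eq:g}
g(\theta):=\sum_{k\ge0}\E[\psi(\theta Z_k)]\asymp\frac1{\log(1/\theta)}\qquad\text{for }n^{-\beta}\le\theta\le\theta^*.
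\end{equation}
By Lemma~\ref{lem:phi}, we can choose $\theta^*$ so that $\Phi(\theta)\ge2\theta/\gamma$ and $\lambda(\theta)\ge\gamma/2$ on this range. Let $m\ge1$ be the first index with $\theta_m>\theta^*$.

Up to index $m$ the numbers $\theta_k$ grow at least geometrically. The errors in Lemma~\ref{lem:phi} therefore have a bounded sum, and $\pi_k\asymp\gamma^k$ for $k\le m$. Iterating $\log(1/\theta_{k+1})=\gamma\log(1/\theta_k)+O(1)$ gives $\log(1/\theta_k)=\gamma^k\log(1/\theta)+O(1)$ for $k\le m$, with a constant that does not depend on $\theta^*$. Using this for $k=m-1$ and $k=m$, we get $\gamma^m\asymp1/\log(1/\theta)$ if $\theta^*$ is small enough.

For $k\ge m$ we have $\theta^*\le\theta_k\le C$, because $\Phi$ is increasing and bounded. On this range
\[
\Phi(\theta)-\theta\Phi'(\theta)=\frac1n\sum_xw_x\big(1-(1+\theta w_x)e^{-\theta w_x}\big)\ge c,
\]
so $\lambda(\theta_k)\le1-c$ and $\pi_k$ decays geometrically. In particular, $\sum_k\pi_k\le C$.

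Since $Z_0\ge c$ and $\E[Z_0]\le C$, we have $\E[\psi(\theta_kZ_0)]\asymp\theta_k$. Thus $g(\theta)\asymp\sum_k\pi_k\theta_k$. The numbers $\gamma^k\theta_k$ at least double in each step up to $m$, so this sum is of order $\gamma^m$. This proves \eqref{eq:g}.

Part (i) follows by taking $\theta=\theta^*$ and $\theta=\min\{1/y,\theta^*\}$, since a nonzero $Z_k$ is at least $w_n\ge c$.

For (ii), let $\theta=1/y$ and $I=[y/C_1,C_1y]$. As $\psi(t)=2e^{-t/2}\psi(t/2)$, the values $Z_k>C_1y$ contribute at most $2e^{-C_1/2}g(\theta/2)$ to $g(\theta)$. By (i) and $\psi(t)\le t$, the values $Z_k<y/C_1$ contribute at most $C/(C_1\log y)+O(y^{-1/2})$. So for large $C_1$, the expected number of visits to $I$ is at least $c/\log n$.

Let $\sigma\le\kappa$ be the first $k$ with $Z_k\ge y/C_1$ or $Z_k>T_0$. There is no visit to $I$ before time $\sigma$. If $\sigma<\infty$, then $\theta_kZ_\sigma\ge cy^{-\gamma}Z_\sigma\ge n^c$ for all $k\ge1$. By the strong Markov property and \eqref{eq:identity}, the expected number of visits after time $\sigma$ is thus at most $C\psi(n^c)\sum_k\pi_k$, which is negligible. Hence $\pr(\sigma<\infty,\,Z_\sigma\in I)\ge c/\log n$.
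\end{proof}

We now transfer this to the graph. For $i\in\{0,1\}$, let $V^i_k=w(L^k_{s_i})$ and let $\kappa_i$ be the first $k$ with $V^i_k>T_0$, or $\infty$. We call the layer with index $\kappa_i$ the \emph{stopping layer}. The next lemma says that, up to this layer, both searches see trees that grow at the expected rate.

\begin{lemma}\label{lem:good}
Let $z=z(n)>0$. The graph and the pair $s_0,s_1$ can be coupled with two independent branching processes $Z^0,Z^1$ so that, outside a negligible event, the following holds for $i\in\{0,1\}$.
\begin{enumerate}[label=(\alph*)]
\item Up to layer $\kappa_i$, the BFS tree of $s_i$ is the tree of the $i$-th process. In particular, $V^i_k=Z^i_k$ for $k\le\kappa_i$.
\item The edges incident with the layers before the stopping layers form two vertex-disjoint trees. These layers have total weight at most $T\Lambda^{-1/2}$, and the trees have at most $T\Lambda^{-1/4}$ vertices.
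\item We have $V^i_0\le\Lambda$, and $V^i_{k+1}\le\Lambda(V_k^i)^{1/\gamma}$ for all $k<\kappa_i$. If $k<\kappa_i$ and $V_k^i\ge\Lambda$, then also
\[
V^i_{k+1}\ge(V_k^i)^{1/\gamma}/\Lambda\qquad\text{and}\qquad\sum_{u\in L^{k+1}_{s_i}}\min\{1,w_uz/n\}\le\Lambda V_k^i\,(z/n)^\gamma .
\]
\end{enumerate}
\end{lemma}

We refer to (a)--(c) as the \emph{good event}.

\begin{proof}
Give each label $x$ an independent Poisson process of rate $w_x/n$ on $[0,\infty)$. The roots have labels $s_0$ and $s_1$. We treat the individuals in the generations $k<\kappa$ in BFS order, first for one branching process and then for the other. An individual with label $u$ uses the next time interval of length $w_u$, and gets one child with label $x$ for each point of the process of $x$ in this interval. For each untreated $x\ne u$, we couple this number of points with the indicator of the edge $ux$. Since $|p_{ux}-w_uw_x/n|\le(w_uw_x/n)^2$, we can do this so that they differ with probability at most $2(w_uw_x/n)^2$. We abandon the coupling if they differ, or if some label occurs twice among the roots and children. If neither happens, then (a) holds and the two trees are disjoint.

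By Lemma~\ref{lem:green}(i), the treated individuals have expected total weight $O(T_0)$. So this weight is at most $U=T\Lambda^{-1/2}$, except with probability $O(\Lambda^{-1/2})$. Up to time $U$, a discrepancy occurs with probability at most $2U^2\sum_xw_x^2/n^2=O(1/\Lambda)$, by \eqref{eq:squares}. The same bound applies to the event that some Poisson process has two points in $[0,U]$. The probability that $s_0=s_1$, or that the process of $s_0$ or $s_1$ has a point in $[0,U]$, is $O(U/n)$. The expected total number of points in $[0,U]$ is $O(U)$, so Markov's inequality completes the proof of (b).

We check (c) for the branching process. We have $\pr(Z_0>\Lambda)=O(1/\Lambda)$. Given $Z_k=X\in(0,T_0]$, the sum of $\min\{1,w_u/y\}$ over generation $k+1$ has mean at most $CXy^{-\gamma}$, by \eqref{eq:tails}. Markov's inequality with $y=\Lambda X^{1/\gamma}$ and with $y=n/z$ shows that the two upper bounds fail with probability $O(\Lambda^{-\gamma})$. If $X\ge\Lambda$, then $\theta=\Lambda X^{-1/\gamma}$ lies in $[1/M,1]$, and
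\[
\pr(Z_{k+1}<1/\theta\mid Z_k=X)\le e^{1-X\Phi(\theta)}\le e^{1-c\Lambda^\gamma}.
\]
By Lemma~\ref{lem:green}(i), the expected number of $k$ with $0<Z_k\le T_0$ is $O(\log n)$. So (c) fails with probability $O(\Lambda^{-\gamma}\log n)$.
\end{proof}

\subsection{Betweenness}

In this subsection we prove Theorem~\ref{thm:betweenness}. We may assume $\eps<a-1/2$, so that $1/2+\eps/2<\beta$. Let
\[
z=w_r\ge n^{1/2+\eps},\qquad D=\{r,\dots,2r-1\}.
\]
Then $|D|\asymp nz^{-1-\gamma}$, all weights in $D$ lie in $[cz,z]$, and $\log\log n\le\varrho\le\log n$.

\subsubsection{Bridges}

Given indices $k,k'$, we write $B=L^k_{s_0}$, $B'=L^{k'}_{s_1}$, $X=w(B)$ and $X'=w(B')$. The \emph{balls} consist of $B$, $B'$ and the layers before them.

\begin{definition}
The pair $(k,k')$ is \emph{tame} if the following holds.
\begin{enumerate}[label=(T\arabic*)]
\item We have $k\le\kappa_0$ and $k'\le\kappa_1$. The layers before $B$ and $B'$ have total weight at most $T$, and the edges incident with them form two vertex-disjoint trees.
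\item The inequalities of Lemma~\ref{lem:good}(c) hold for the sources and for all steps up to $B$ and $B'$.
\item We have $T^{\gamma/2}\le X,X'\le n^{1/2+\eps/2}$.
\end{enumerate}
\end{definition}

Tameness is determined by the sources and the edges incident with the layers before $B$ and $B'$. We call conditioning on this information \emph{conditioning on the balls}. It leaves all other edges independent, with their original probabilities.

We record three consequences of the definition. First, there are always only $O(1)$ tame pairs, because by (T2) a layer weight of at least $T^{\gamma/2}$ grows beyond $T_0$ in $O(1)$ steps. Second, the balls of a tame pair have total weight $O(n^{1/2+\eps/2})$, so they contain no vertex of $D$. Third, (T2) and (T3) imply $k\ge1$ and $V^0_{k-1}\ge(X/\Lambda)^\gamma\ge\Lambda$. Hence $V^0_{k-1}\le(\Lambda X)^\gamma$, and
\begin{equation}\label{eq:profile}
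F:=\sum_{u\in B}\min\{1,w_uz/n\}\le\Lambda^2(Xz/n)^\gamma .
\end{equation}

A \emph{bridge} is a path $uxx'u'$ with $u\in B$, $u'\in B'$ and $x,x'$ outside the balls. Let $N$ be the number of bridges, and let $N_D$ be the number of those with $x\in D$. We read $N_D/N$ as $0$ if $N=0$. Suppose that the pair is tame and $d(s_0,s_1)=k+k'+3$. By (T1), the shortest $s_0$--$s_1$ paths then correspond bijectively to the bridges. So $N_D/N$ is the probability that the random geodesic is in $D$ after $k+1$ steps.

The number of bridges is governed by the quantities
\[
\mu=\frac{XX'}{n^\gamma},\qquad H=\min\Big\{X^{1/\gamma},\frac nX\Big\},\qquad H'=\min\Big\{X'^{\,1/\gamma},\frac n{X'}\Big\},\qquad h=\frac{HH'}{n\Lambda^2}.
\]
Note that $H\le M$, and that $H=X^{1/\gamma}$ exactly when $X\le T$. The next lemma shows that each dyadic range of $w_x$ between roughly $n/H'$ and $H$ supplies $\Omega(\mu)$ bridges.

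\begin{lemma}\label{lem:many}
Condition on the balls of a tame pair. Outside a negligible event, the following holds. If $h\ge4$, then $N\ge c\mu\log h$. If $h<4$ and $\mu h^{1-\gamma}\ge\Lambda$, then $N\ge c\mu h^{1-\gamma}$.
\end{lemma}

\begin{proof}
Let $1\le y\le H/\Lambda$ and $1\le y'\le H'/\Lambda$. We have $w(\cV_y)\asymp ny^{-\gamma}\ge M$, while the balls have weight $o(M)$. So $\cV_y$ contains $\Theta(ny^{-1-\gamma})$ even-numbered vertices outside the balls. As $Xy\le n$, each of them is adjacent to $B$ independently with probability $\Theta(Xy/n)$. Since $Xy^{-\gamma}\ge\Lambda^\gamma$, at least $cXy^{-\gamma}$ of them are adjacent to $B$, except with probability $e^{-c\Lambda^\gamma}$. Likewise, at least $cX'y'^{-\gamma}$ odd-numbered vertices of $\cV_{y'}$ outside the balls are adjacent to $B'$.

The edges between these two disjoint sets are still unexposed, and each of them yields a bridge. Their number has mean at least
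\[
c\,XX'(yy')^{-\gamma}\min\{1,yy'/n\}.
\]
If $h\ge4$, let $y$ run through the powers of two in $[n\Lambda/H',H/\Lambda]$ and put $y'=n/y$. There are $\Theta(\log h)$ such values, they give distinct bridges, and each mean is at least $c\mu\ge c\Lambda^{2\gamma}$. If $h<4$, take $y=H/\Lambda$ and $y'=H'/\Lambda$, so that the mean is at least $c\mu h^{1-\gamma}$. In both cases Lemma~\ref{lem:conc} and a union bound finish the proof.
\end{proof}

The group $D$ supplies $O(\mu)$ bridges in expectation, and far fewer if $z$ is outside the range just described. Let $\Delta=\Lambda^{5/\gamma}$.

\begin{lemma}\label{lem:share}
There is a constant $C_2$ with the following property. Conditioned on the balls of a tame pair with $h\ge1/\Delta$,
\[
\E\Big[\frac{N_D}N\Big]\le\frac{C}{\log(2+h)}\,\ind\Big\{H\ge z\Lambda^{-C_2},\ H'\ge\frac nz\Lambda^{-C_2}\Big\}+O(\log^{-5}n).
\]
\end{lemma}

\begin{proof}
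By \eqref{eq:tails},
\begin{equation}\label{eq:ND}
\E[N_D]\le|D|\,F\sum_{x'}\min\Big\{1,\frac{zw_{x'}}n\Big\}\frac{X'w_{x'}}n\le C\,|D|\,F\,X'\Big(\frac zn\Big)^\gamma\le C\mu\,\frac{F}{Xz/n}\le C\mu .
\end{equation}
For $h\ge4$, Lemma~\ref{lem:many} now bounds $\E[N_D/N]$ by $C/\log(2+h)$ plus a negligible term. For $h<4$ this bound is trivial.

It remains to show that the expectation is negligible when the indicator vanishes. Outside a negligible event we have
\begin{equation}\label{eq:crude}
\max\{N,1\}\ge c\mu/\Delta .
\end{equation}
Indeed, this follows from Lemma~\ref{lem:many} unless $\mu h^{1-\gamma}<\Lambda$, and in that case $\mu\le\Lambda\Delta^{1-\gamma}\le\Delta$.

Suppose first that $H<z\Lambda^{-C_2}$. If $H=X^{1/\gamma}$, then there is an edge between $B$ and $D$ with probability at most $CXz^{-\gamma}\le C\Lambda^{-\gamma C_2}$. If $H=n/X$, then \eqref{eq:profile} and \eqref{eq:ND} give $\E[N_D]\le C\mu\Lambda^2(H/z)^{1-\gamma}$, and we divide by \eqref{eq:crude}. Both results are negligible for large $C_2$.

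Suppose next that $H'<(n/z)\Lambda^{-C_2}$. Since $X'<z$, we must have $H'=X'^{\,1/\gamma}$. By \eqref{eq:tails}, the probability that $B'$ has a neighbor of weight above $\Lambda H'$ outside the balls is $O(\Lambda^{-\gamma})$. The expected number of bridges with $x\in D$ and $w_{x'}\le\Lambda H'$ is at most
\[
|D|\,\frac{Xz}n\sum_{w_{x'}\le\Lambda H'}\frac{zw_{x'}}n\cdot\frac{X'w_{x'}}n\le C\mu\Big(\frac{\Lambda H'z}n\Big)^{1-\gamma}.
\]
After division by \eqref{eq:crude}, this is again negligible for large $C_2$.
\end{proof}

\subsubsection{The upper bound}

We show that the geodesics are almost always the bridges of a pair to which Lemma~\ref{lem:share} applies, and then sum over the possible layer weights.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:betweenness}]
Each of the $\Theta(n^{(1-\gamma)/2})$ vertices in $\cV_{\sqrt n}$ is adjacent to two given vertices of $D$ with probability at least $1/4$. So, except with probability $e^{-n^c}$, any two vertices of $D$ are at distance at most $2$, and no shortest path contains more than three of them. The function $\varrho\mapsto\varrho\log(e\log n/\varrho)$ is increasing on $(0,\log n]$, so the claimed bound is $\Omega((\log\log n/\log n)^2)$. We may therefore discard events of probability $O((\log\log n/\log n)^2)$.

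Assume the good event, and assume that the conclusion of Lemma~\ref{lem:many} holds for each of the $O(1)$ tame pairs. If $\kappa_0$ or $\kappa_1$ is infinite, then $s_0$ and $s_1$ are not connected. Otherwise, let $V$ and $V'$ be the weights of the stopping layers of $s_0$ and $s_1$. By symmetry, we describe only the case $V\le V'$. Write $d(s_0,s_1)=\kappa_0+\kappa_1+\ell$, where $\ell\ge1$ because the trees are disjoint.

We discard two more events. The first is $V'\le T\Lambda^{C_3}$, for a large constant $C_3$. It puts both $V$ and $V'$ into $(T/\Lambda,T\Lambda^{C_3}]$, so by Lemma~\ref{lem:green}(i) it has probability $O((\log\log n/\log n)^2)$. The second is that $\ell=1$ and $VV'<n/\Lambda$. It has probability at most $1/\Lambda$, by a union bound over the possible edges between the stopping layers.

\emph{Case $\ell=1$.} By Lemma~\ref{lem:good}(c), the pair $(\kappa_0-1,\kappa_1-1)$ is tame, with $H\ge V/\Lambda$ and $H'\ge V'/\Lambda$. Hence $h\ge VV'/(n\Lambda^4)\ge\Lambda^{-5}\ge1/\Delta$.

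\emph{Case $\ell\ge2$.} The same pair is tame and has no bridge. So its value of $h$ is below $4$, and $V\le2\Lambda^2\sqrt n$. Therefore the pair $(\kappa_0,\kappa_1-1)$ is tame, and we consider it instead. It has $X=V$ and $H'\ge V'/\Lambda$. If $V\ge T$, then $H=n/V$ and $h\ge\Lambda^{-3}$. If $V<T$, then $H\ge M\Lambda^{-1/\gamma}$ and $H'\ge T/\Lambda$, so $h\ge\Lambda^{-3-1/\gamma}$. Either way $h\ge1/\Delta$. Moreover, since $n^\gamma=T^{1+\gamma}$,
\[
\mu\ge T_0(V'/\Lambda)^\gamma n^{-\gamma}\ge\Lambda^{-2}(V'/T)^\gamma\ge\Lambda\Delta
\]
if $C_3$ is large enough. By Lemma~\ref{lem:many} there is a bridge, so $\ell=2$.

In both cases we have found a tame pair with $h\ge1/\Delta$ and $d(s_0,s_1)=k+k'+3$. A geodesic can meet $D$ only in the two inner vertices of its bridge. By the symmetry between the two sides,
\[
\sum_{v\in D}\E[b(v)]\le C\Big(\frac{\log\log n}{\log n}\Big)^2+2\sum_{k,k'}\E\Big[\ind\{(k,k')\text{ is tame},\ h\ge1/\Delta\}\,\frac{N_D}N\Big].
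\]
We apply Lemma~\ref{lem:share} to each term. As there are only $O(1)$ tame pairs, the error terms and the complement of the good event make a negligible contribution. When the indicator in that lemma equals one, put
\[
i=\big\lfloor\log(H\Lambda^{C_2}/z)\big\rfloor,\qquad j=\big\lfloor\log(H'z\Lambda^{C_2}/n)\big\rfloor .
\]
Since $H\le M\le Czr^a$, we have $0\le i\le C\varrho$. Also $0\le j\le\log n$ and $\log h\ge i+j-C\log\log n$.

A given value of $i$ confines $X$ to $O(1)$ dyadic intervals within $[T^{\gamma/2},n^\beta]$, and the same holds for $j$ and $X'$. By Lemma~\ref{lem:green}(i) and the independence of $Z^0$ and $Z^1$, the expected number of tame pairs with given $(i,j)$ on the good event is $O(\log^{-2}n)$. The values with $i+j\le2C\log\log n$ thus contribute $O((\log\log n/\log n)^2)$. For all others $\log h\ge(i+j)/2$, and they contribute at most
\[
\frac C{\log^2n}\sum_{0\le i\le C\varrho}\ \sum_{0\le j\le\log n}\frac1{1+i+j}\le\frac{C\varrho}{\log^2n}\log\frac{e\log n}\varrho .\qedhere
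\]
\end{proof}

\subsubsection{The lower bound}

For the lower bound we must include layers that are slightly too light to be adjacent to $D$ with constant probability. When such a layer is adjacent to $D$ nevertheless, the share of $D$ is correspondingly larger. For the largest hub, these layers account for one of the two factors $\log\log n$.

\begin{lemma}\label{lem:lower}
Condition on the balls of a tame pair with
\[
X\in J:=\big[z^\gamma/\sqrt{\log n},\,T\big],\qquad X'\in J':=\big[(n/z)^\gamma e^{\sqrt{\log n}},\,n^{\gamma/2}\big],
\]
and let $j=\log(X'(z/n)^\gamma)$. Then
\[
\E\Big[\ind\{d(s_0,s_1)=k+k'+3\}\,\frac{N_D}N\Big]\ge\frac c{j+\varrho}.
\]
\end{lemma}

\begin{proof}
Put $\xi=Xz^{-\gamma}$, so that $\mu=\xi e^j$. We have $H=X^{1/\gamma}$ and $H'=X'^{\,1/\gamma}\le\sqrt n$. Since $\xi\le Cr^{a\gamma}$, we also have $\log(HH'/n)=\gamma^{-1}\log\mu\le C(j+\varrho)$.

Let $D_B$ be the set of vertices in $D$ that are adjacent to $B$. As $Xz\le Cn$, its size is a sum of independent indicators with mean $\Theta(\xi)$. By Lemma~\ref{lem:conc}, with probability at least $c\min\{1,\xi\}$ we have $|D_B|\ge c\max\{1,\xi\}$. We condition on the edges between $B$ and $D$ and assume that this is the case. We claim that the following four events hold simultaneously with probability at least $1/2$. In them, ``neighbor'' means a neighbor outside the balls, and $C_4$ is a large constant.

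\begin{enumerate}[label=(\arabic*)]
\item \emph{All neighbors of $B'$ have weight at most $C_4H'$, and all neighbors of $B$ outside $D$ have weight at most $C_4H$.} By \eqref{eq:tails}, this fails with probability $O(C_4^{-\gamma})$. It implies that $B'$ has no neighbor in $D$.

\item \emph{There is no edge between $B$ and $B'$, and they have no common neighbor outside $D$.} By \eqref{eq:squares}, this fails with probability at most $XX'/n+CXX'/T^2$. This is $o(1)$ because $X\le T$ and $X'\le n^{\gamma/2}=o(T)$.

\item \emph{At most $C\mu(j+\varrho)$ bridges have $x\notin D$, $w_x\le C_4H$ and $w_{x'}\le C_4H'$.} By \eqref{eq:tails}, the expected number of these bridges is at most
\[
C\sum_{w_x\le C_4H}\frac{Xw_x}n\,X'\min\Big\{\Big(\frac{w_x}n\Big)^\gamma,\ \frac{w_x}n\,H'^{\,1-\gamma}\Big\}.
\]
The terms with $w_x\le n/H'$ sum to $O(\mu)$, and so do the terms in each of the $O(j+\varrho)$ dyadic ranges between $n/H'$ and $C_4H$. Markov's inequality makes the failure probability an arbitrarily small constant.

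\item \emph{We have $N_D\ge c|D_B|e^j$.} The number of neighbors of $B'$ in $\cV_{n/z}$ has mean $\Theta(X'(z/n)^\gamma)=\Theta(e^j)$. Each of them is adjacent to each vertex of $D_B$ independently with probability at least $c$. By Lemma~\ref{lem:conc}, the event fails with probability $o(1)$.
\end{enumerate}

By (1) and (2), the distance is at least $k+k'+3$, and by (4) it has exactly this value. By (1), (3) and (4),
\[
\frac{N_D}N\ge c\min\Big\{1,\frac{|D_B|}{\xi(j+\varrho)}\Big\}.
\]
The expectation is therefore at least
\[
c\min\{1,\xi\}\,\min\Big\{1,\frac{\max\{1,\xi\}}{\xi(j+\varrho)}\Big\}=c\min\Big\{\xi,\frac1{j+\varrho}\Big\}.
\]
This proves the lemma, because $\xi\ge1/\sqrt{\log n}\ge1/j$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:betweenness}]
Counting the visits of the random geodesic to $D$ by their position $k+1$ gives
\[
\sum_{v\in D}\E[b(v)]\ge\sum_{k,k'}\E\Big[\ind\{(k,k')\text{ is tame},\ d(s_0,s_1)=k+k'+3\}\,\frac{N_D}N\Big].
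\]
Both $J$ and $J'$ lie in $[T^\gamma,T]$. On a logarithmic scale, $J$ has length $\gamma\log(M/z)+\frac12\log\log n\asymp\varrho$, so it contains $\Omega(\varrho)$ disjoint windows. As $X'$ runs through $J'$, the number $j$ covers $[\sqrt{\log n},\gamma\eps\log n]$, and we choose disjoint windows in $J'$ at constant spacing in $j$.

Fix one window in $J$ and one in $J'$. By Lemmas~\ref{lem:green}(ii) and~\ref{lem:good}, with probability at least $c/\log^2n$ there is a tame pair whose weights $X,X'$ lie in these windows. Summing Lemma~\ref{lem:lower} over all choices of windows yields
\[
\sum_{v\in D}\E[b(v)]\ge\frac{c\varrho}{\log^2n}\log\frac{\gamma\eps\log n+\varrho}{\sqrt{\log n}+\varrho}\ge\frac{c\varrho}{\log^2n}\log\Big(1+c\sqrt{\frac{\log n}\varrho}\Big)\ge\frac{c\varrho}{\log^2n}\log\frac{e\log n}\varrho .\qedhere
\]
\end{proof}

\subsection{The vertex-balanced searches}

To prove Theorem~\ref{thm:search}, we consider pairs whose stopping layers are much heavier than $T$ but too light to be adjacent. The searches then meet after expanding only a small part of these layers.

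\begin{proof}[Proof of Theorem~\ref{thm:search}]
Fix $\delta>0$ with $Tn^{3\delta}<n^{1/2-3\delta}$, and apply Lemma~\ref{lem:good} with any $z$. Let $A_0,A_1$ be the stopping layers. The interval $[(Tn^{2\delta})^\gamma,n^{\gamma(1/2-2\delta)}]$ lies below $T_0$ and contains $\Omega(\log n)$ disjoint windows. On the good event, a layer with index at most $\kappa_i$ and weight in this interval is followed directly by the stopping layer, and
\begin{equation}\label{eq:range}
Tn^\delta\le w(A_i)\le n^{1/2-\delta}.
\end{equation}
Different pairs of windows therefore give disjoint events, each of probability at least $c/\log^2n$ by Lemma~\ref{lem:green}(ii). So with probability at least some constant $c_0>0$, the good event holds and \eqref{eq:range} holds on both sides.

We draw the random orders used by the algorithms in advance, and use the same orders in the branching processes. In a branching process with randomly ordered children, the labels of the non-root individuals in BFS order are the initial terms of an i.i.d.\ sequence in which $x$ has probability proportional to $w_x$. Indeed, we can generate the process by drawing a Poisson number of children for each individual and giving them the next unused terms of such a sequence. Let $W_i(m)$ be the total weight of the first $m$ terms on side $i$. For $m\asymp T^\gamma$ and a constant $C_5$, the arguments used for Lemma~\ref{lem:good}(c) give
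\[
\pr\big(W_i(m)>C_5m^{1/\gamma}\big)\le CC_5^{-\gamma},\qquad
\pr\big(W_i(m)<m^{1/\gamma}/C_5\big)\le e\big(1-c\,\Phi(C_5m^{-1/\gamma})\big)^m\le e^{1-cC_5^\gamma}.
\]
Choose $C_5$ so that these two bounds sum to at most $c_0/8$.

Let $\eta>0$ be a small constant; the implicit constants below do not depend on it. Put $m=\lceil(\eta T)^\gamma\rceil$ and $m^+=\lceil(\sqrt\eta\,T)^\gamma\rceil$. With probability at least $c_0/2$, the good event and \eqref{eq:range} hold, and in addition $W_i(m)\asymp\eta T$ and $W_i(m^+)\asymp\sqrt\eta\,T$ on both sides. Let $P_i$ and $P_i^+$ consist of the vertices of $A_i$ among the first $m$ and $m^+$ non-root vertices of side $i$. The layers before $A_i$ have weight $o(T)$, and $w(A_i)\ge Tn^\delta$. So $P_i\subseteq P_i^+$ are proper initial segments of $A_i$, with
\[
w(P_i)\asymp\eta T,\qquad w(P_i^+)\asymp\sqrt\eta\,T .
\]

Condition on the two trees and their orders. Vertex $1$ is too heavy to belong to them. Call a vertex \emph{free} if it is outside the trees and different from $1$. Consider the following events.
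\begin{enumerate}[label=(\arabic*)]
\item There is no edge between $A_0$ and $A_1$.
\item No free vertex is adjacent to both $P_0^+$ and $P_1^+$.
\item On both sides, $P_i$ has at most $C\eta T$ free neighbors and $P_i^+$ has at least $c\sqrt\eta\,T$.
\item Vertex $1$ is adjacent to both $P_0$ and $P_1$.
\end{enumerate}
Event (1) fails with probability at most $n^{-2\delta}$, and (2) fails with probability $O(\eta)$ by \eqref{eq:squares}. Event (3) fails with probability $o(1)$ by Lemmas~\ref{lem:weights} and~\ref{lem:conc}, where for the lower bound we count only neighbors in $\cV_1$. Event (4) is independent of the others and has probability $\Omega(\eta^2)$, since $Tw_1\asymp n$. For small $\eta$, all four events thus hold with probability bounded away from zero. Assume that they do.

Until side $i$ has expanded all of $P_i$, we have $|S_{s_i}|\le C\eta T+o(T)$. Once it has expanded all of $P_i^+$, we have $|S_{s_i}|\ge c\sqrt\eta\,T$, which is larger if $\eta$ is small. By the balancing rule, neither side goes beyond its set $P_i^+$ before the other side has completed $P_{1-i}$. By (4), the discovered sets intersect at the latest when $P_0$ and $P_1$ are both complete. By (1) and (2), their first nonempty intersection is $\{1\}$.

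At that moment each side has expanded a vertex of $A_i$, but not all of $A_i$. So the current layers are $A_0$ and $A_1$. By (1), both algorithms return the path through vertex $1$, and its length $\kappa_0+\kappa_1+2$ equals $d(s_0,s_1)$.
\end{proof}

\subsection{Arbitrary expansion algorithms}

Finally, we show that a cheaply found path contains a vertex that was discovered twice, and that only hubs are discovered twice.

\begin{proof}[Proof of Theorem~\ref{thm:any}]
The claimed bound is $Cq^2T^{-2}R^{-(1-\gamma)/(1+\gamma)}$. As $R\le n$, it is at least $Cq^2/n$. So we may assume $q\le\sqrt n$ and ignore events of probability $O(q/n)$, such as $s_0=s_1$.

A run of cost at most $q$ makes at most $q$ expansions. When one of the first $q$ expansions is made, at a vertex $u$, the edges from $u$ to the $\Omega(n)$ unexpanded vertices of $\cV_1$ are still unexposed. Hence $\E[e^{-\deg(u)}\mid\text{past}]\le e^{-cw_u}$. It follows that $\exp(\sum_u(cw_u-\deg(u)))$, with the sum over the vertices expanded so far, is a supermartingale during these expansions. So, except with probability $e^{-q}\le1/n$, a run of cost at most $q$ expands vertices of total weight at most $U=2q/c$. We may therefore stop the algorithm before it exceeds this weight.

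Say that $x$ is \emph{hit} whenever a neighbor of $x$ is expanded while $x$ is unexpanded. Given the past, the expansion of $u$ hits $x$ with probability at most $w_uw_x/n$. So $x$ is hit with probability at most $Uw_x/n$, and it is hit twice with probability at most $(Uw_x/n)^2$. Since $\E[w_{s_i}]=O(1)$, the probability that $s_0$ or $s_1$ is hit is $O(q/n)$. Assume that neither is.

Orient each edge of the returned path away from the endpoint that was expanded first, so that it points to a vertex that it hits. The first edge points away from $s_0$, and the last edge points away from $s_1$. Hence some inner vertex has two incoming edges and was hit twice. If the path avoids $1,\dots,R$, then this vertex has rank above $R$. By \eqref{eq:squares}, this has probability at most
\[
\sum_{x>R}(Uw_x/n)^2\le Cq^2T^{-2}R^{-(1-\gamma)/(1+\gamma)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:singular}]
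We may assume $q\ge T$. Let $R=\lceil(q\log n/T)^{2(1+\gamma)/(1-\gamma)}\rceil=n^{o(1)}$. Then the bound of Theorem~\ref{thm:any} is $O(\log^{-2}n)$. Put $\zeta=\log(R\log n)/\log n=o(1)$. We sum Theorem~\ref{thm:betweenness} over the powers of two $r\le R$ and add the probability that $s_0$ or $s_1$ is at most $R$. This shows that the random geodesic meets $\{1,\dots,R\}$ with probability at most $C\zeta^2\log(e/\zeta)+2R/n=o(1)$.
\end{proof}

\end{document}
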